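# How Many Layers Does Mamba Need to Exploit Locality in COPY and CoT Reasoning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mamba keeps a state of fixed size, so it should be cheap on reasoning tasks whose steps look back only a short distance. Ren, Li and Liu state that a few Mamba layers of size $O(m)$ solve any $m$-local Dynamic Programming (DP) problem with Chain of Thought (CoT), whatever the length $T$. *How many layers does this take?* We answer the question in their model, with the position given as an input and with polynomially bounded weights and activations. Over a fixed vocabulary, the worst-case depth is

$$\Theta\left(1+\min\left\{\frac{\log T}{\log m},\ \frac{\log m}{\log\log T}\right\}\right).$$

Our construction has size $O(m)$, and our lower bound holds for every size polynomial in $m$. With a constant number $K$ of layers, Mamba needs size $T^{\Omega(1/K)}$ even when $m$ is polylogarithmic in $T$. The stated savings therefore fail at constant depth with polynomial weights. The lower bound is unconditional, and the hard task is only to keep repeating one fixed binary word.

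## 1 Introduction

The cost of generating a token with a Transformer grows with the length of the context. Mamba (Gu and Dao, 2023) replaces attention by a selective state space module (SSM), whose cost per token depends only on the model size. Whether this saves anything depends on how large the model must be.

Ren et al. (2024) study this question for the COPY operation and for CoT reasoning, which they model by DP as in Feng et al. (2023). For a chain of length $T$, their construction has size $O(T)$ and saves nothing over attention. Their positive result concerns $m$-local problems, in which each step uses only the last $m$ tokens. Their Theorem 5 states that size $O(m)$ then suffices for every $T$, for a total cost of $O(mT)$.

No memory argument can contradict this, because a model of size $O(m)$ has room for the window. But the model must also decide where to write each new token. A circular buffer uses the address $t \bmod m$, whereas the model receives only $t$, and a nonnegative forgetting coefficient cannot rotate a state. This raises a question: *can a shallow Mamba keep its place in a short window for a long time?*

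In this paper we show that it cannot, and we find the depth at which it can. Our results are as follows:

- We construct a short binary word that no small, shallow Mamba can keep repeating. This holds even if the model receives the position and its weights depend on the word (Section 3.2).
- We give two ways to COPY from a window at size $O(m)$. One computes addresses from the position, and the other derives them from the tokens (Sections 3.1 and 3.3).
- We show that the better of the two has optimal depth for local DP, up to a constant factor, for all $m$ and $T$. This depth can be as large as $\Theta(\sqrt{\log T/\log\log T})$ (Section 4).

## 2 Preliminaries

**Mamba layer:** We use the layer of Ren et al. (2024). Given inputs $X_1,X_2,\dots$, it computes

$$u_t=W_1X_t+b_1,\qquad g_t=W_2X_t+b_2,$$

$$\Delta_t=\mathrm{softplus}(W_\Delta u_t),\qquad B_t=W_Bu_t,\qquad C_t=W_Cu_t,$$

$$H_t[a,c]=e^{A[a,c]\Delta_t[c]}H_{t-1}[a,c]+B_t[a]\,\Delta_t[c]\,u_t[c],$$

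$$X'_t=X_t+W_3\big((H_t^\top C_t+d\odot u_t)\odot\sigma(g_t)\big).$$

Here $H_0=0$, all entries of $A$ are nonpositive, and $\sigma(y)=y/(1+e^{-y})$ is SiLU. Arithmetic is over the reals.

**Size and depth:** The depth is the number of layers. The size is the total number of nonzero weights, hidden state entries and residual coordinates. Ren et al. also count sparse matrices by their nonzero entries, and take the cost of a step to be proportional to the size.

**Magnitudes:** Throughout, $T\ge4$ bounds the sequence length, $2\le m\le T$, and logarithms are binary. A model is *$p$-bounded* if its weights and activations have absolute value at most $2^p$ on the inputs considered. It is *polynomially bounded* if $p=O(\log T)$, which is the regime of the constructions of Ren et al. At constant depth, polynomial weights and inputs already imply polynomial activations.

**Outputs:** A model *outputs* an integer if a designated coordinate of its last layer is within $1/3$ of that integer.

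## 3 Can Mamba Always COPY from a Short Window?

We first isolate the operation on which local reasoning rests.

**Definition 1 ($m$-local COPY).** At each time $t\le T$ the model receives $(x_t,j_t,t,1)$, where $x_t$ is a token and $0\le j_t<\min\{m,t\}$. It must output $x_{t-j_t}$.

### 3.1 Using the position as a clock

If $t\bmod m$ were supplied, a circular buffer would perform this operation with $O(1)$ layers and size $O(m)$. The residue can be computed from $t$ one digit at a time.

**Theorem 1 (COPY with a positional clock).** *For every $K\ge1$, a polynomially bounded Mamba with $O(K)$ layers and size $O(m+K^2T^{1/K})$ performs $m$-local COPY on polynomially bounded integer tokens.*

The proof is in Appendix A.2. Thus constant depth and size $O(m)$ suffice when $T\le m^{O(1)}$. On longer sequences, the clock becomes the expensive part.

### 3.2 Limitation of shallow Mamba

A model need not use a circular buffer. It could combine the position, the tokens and its selective gates in some other way. The next theorem covers all such strategies.

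**Theorem 2 (A word that shallow Mamba cannot repeat).** *There is an absolute constant $C$ with the following property. For all integers $K\ge1$ and $p\ge\log T$, there is a binary word $w$ of length $\mu\le(CKp)^{6K}$, depending only on $K$ and $p$. Let $(x_t)$ be any shift of the periodic sequence $www\cdots$. Suppose that, at every time $t\in[T/2,3T/4]$, a $p$-bounded Mamba with $K$ layers and size $S$*

- *receives a fixed affine function of $(x_t,t)$, with coefficients at most $2^p$ in absolute value, and*
- *outputs $x_{t+1}$.*

*Then, whatever its earlier inputs were,*

$$S\ \ge\ T^{1/(CK)}/\mu .$$

The proof is in Appendix A.3. Since $x_{t+1}=x_{t-(\mu-1)}$, the bound applies to $m$-local COPY for every $m\ge\mu$.

The word is built from two kinds of blocks, nested to depth $2K$. We show that, on a suitable time interval, each layer knows essentially only the kind of its current block and the offset within it. Higher layers know this for longer blocks. The word has the form $UUV$, where $U$ and $V$ are the blocks known to the last layer. At the end of a copy of $U$, the model cannot tell whether $U$ or $V$ comes next.

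The main difficulty is the position input. It makes every gate vary with time, and polynomial weights can amplify a drift of $1/T$ to a constant. We therefore cancel the drift to high order. The suitable interval shrinks by a factor polynomial in $S\mu$ at each layer, which gives the bound on $S$.

### 3.3 Using the tokens as a clock

The hard word has length $p^{O(K)}$ for $K\le p$. This cannot be improved, because much shorter windows can be handled without computing any residue of $t$.

**Theorem 3 (COPY with a clock derived from the tokens).** *For every $p\ge\log T$, an $O(p)$-bounded Mamba with $O(1+\log m/\log p)$ layers and size $O(m)$ performs $m$-local COPY on bits.*

The proof is in Appendix A.4. Where the recent tokens are not periodic, their irregularities single out well-separated times, and addresses can be measured from these times. Where they are periodic, one period describes the whole window. A constant number of layers increases the separation by a factor $\min\{p,m\}^{\Omega(1)}$.

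## 4 Mamba with CoT on Local DP

A DP instance consists of a constant number of input sequences, each followed by a separator. Their lengths form the problem size. The model generates one token $(i,\mathrm{dp}(i))$ for each state $i$, and then the answer. Each token is embedded as a vector of $O(1)$ integers together with $(t,1)$. We use Assumption 3 of Ren et al. (2024) in the form in which their proof applies it.

**Assumption 1.** Token entries are bounded by $T^{O(1)}$. Each step uses $O(1)$ operands, which are input symbols or earlier DP values. Their positions are a function of the problem size and the current embedding. The next token is a function of these data and the operands. Both functions are computed within $1/10$ by constant-size SiLU MLPs with weights $T^{O(1)}$.

An instance is *$m$-local* if the operands of every generated token lie among the $m$ preceding tokens. A model *solves the problem at $(m,T)$* if it generates the correct CoT on all $m$-local instances of total length at most $T$. A problem has a *fixed vocabulary* if its input symbols and DP values lie in a fixed finite set.

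Our hard problem, REPEAT, has two binary inputs $z$ and $w$. Its states are $i=1,\dots,3|z|$, with

$$\mathrm{dp}(i)=w_i\quad(i\le|w|),\qquad \mathrm{dp}(i)=\mathrm{dp}(i-|w|)\quad(i>|w|).$$

The answer is the last DP value, and $z$ serves only to set the length. REPEAT satisfies Assumption 1, has linearly many states, and is $(|w|+1)$-local.

**Theorem 4 (Optimal depth for local DP).** *Let*

$$\Lambda=1+\min\left\{\frac{\log T}{\log m},\ \frac{\log m}{\log\log T}\right\}.$$

1. *Every fixed-vocabulary problem satisfying Assumption 1 is solved at $(m,T)$ by a polynomially bounded Mamba of size $O(m)$ and depth $O(\Lambda)$.*
2. *Every polynomially bounded Mamba of size $m^{O(1)}$ that solves REPEAT at $(m,T)$ has depth $\Omega(\Lambda)$.*

The required depth is constant both when $m$ is polylogarithmic in $T$ and when $m\ge T^{\Omega(1)}$. It peaks between these ranges, at $\log m=\sqrt{\log T\log\log T}$. If the depth is fixed in advance, the size must grow instead.

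**Theorem 5 (Size at constant depth).** *There is an absolute constant $c>0$ such that, for fixed $K$, large $T$ and $m\ge(\log T)^{7K}$, every polynomially bounded $K$-layer Mamba solving REPEAT at $(m,T)$ has size at least $T^{c/K}$. Conversely, $O(K)$ layers and size $O(m+K^2T^{1/K})$ suffice for every problem satisfying Assumption 1.*

Both proofs are in Appendix A.5. For polylogarithmic $m$ in this range, the total cost of a $K$-layer Mamba is at least $T^{1+c/K}$. Attention restricted to the last $m$ positions performs the same COPY operations at constant depth and total cost $O(mT)$ (Feng et al., 2023; Yang et al., 2024).

These results settle the scope of the locality theorem of Ren et al. Read with a constant number of layers and polynomial weights, as in their constructions, it does not hold for all $T$. Its proof reuses a COPY module that takes one-hot addresses as inputs, and does not account for computing them. It does hold when $T\le m^{O(1)}$, where Theorem 1 supplies the missing step. This includes chains of polynomial length under the stricter definition of Yang et al. (2024), in which $m$ is at least the input length.

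## 5 Related Work

**Memory and communication bounds:** Jelassi et al. (2024) and Arora et al. (2024) bound the state needed for copying and recall. Such arguments cannot give more than $O(m)$ bits for a binary window. Zubić et al. (2026) prove a depth hierarchy for function composition in SSMs. Their layers may depend arbitrarily on the position, which makes local COPY easy. Merrill et al. (2024) place SSMs in $\mathsf{TC}^0$, a class that contains our tasks.

**Real and nonnegative recurrences:** Sarrof et al. (2024) show that nonnegative SSMs of finite precision converge on constant inputs and so cannot compute parity; see also Grazzi et al. (2025). Step 3 of our Lemma 5 is a quantitative relative of that argument. Gupta et al. (2022) and Ran-Milo et al. (2024) show that one real, linear, time-invariant layer needs exponentially large parameters to implement a delay. Theorem 2 concerns deep, selective, nonlinear models that know the position, and it applies to a single sequence known in advance.

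**Origins of the techniques:** Our word uses the classical pigeonhole solution of the Prouhet–Tarry–Escott problem (Hardy and Wright, Chapter 21). Borwein et al. (1999) study the related polynomials with small coefficients that are tiny on $[0,1]$. Shrinking an interval at each layer follows the spirit of Telgarsky (2016). Theorem 3 uses the colour reduction of Cole and Vishkin (1986). Its choice between sparse markers and periodicity comes from Krieger (1982), locally consistent parsing (Mehlhorn et al., 1997) and string synchronizing sets (Kempa and Kociumaka, 2019).

## 6 Limitations

Our lower bound concerns real arithmetic with bounded values. It does not cover models that use rounding itself as a nonlinearity. Periodic positional features, complex eigenvalues, or a CoT that prints $t\bmod m$ can also supply the missing clock. The depth bound $O(1+\log m/\log\log T)$ is proved only for fixed vocabularies, while Theorem 1 allows large integer values. We have not optimized constants, and we make no claim about training.

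## A Appendix

### A.1 Basic operations

Fix $p\ge\log T$. A *program* is a feedforward circuit evaluated once at each time $t\le T$. Its signals and coefficients are integers bounded by $T^{O(1)}$. Its gates are affine maps, products of two signals, *tests* $\mathbb 1[y\ge1]$, and *queues*.

A queue of length $q=O(p)$ has slots $0,\dots,q-1$, initially zero. It receives the output $\omega_t$ of a test, and a signal $v_t$. If $\omega_t=1$, each entry moves to the next slot, the last entry is dropped, and slot 0 is cleared. In either case, $v_t$ is then added to slot 0. A queue of length one serves as a register.

The size of a program counts its wires. A queue costs $q^2$ if all its slots are read. A group of $G$ queues costs $Gq+q^2$ if one slot, chosen by a common one-hot vector, is read from each. We require that every path contain only $O(1)$ consecutive gates other than tests.

**Lemma 1 (Running a program).** *For every constant $a$, a program is simulated within $2^{-ap}$ by an $O(p)$-bounded Mamba whose depth and size are larger by a constant factor.*

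*Proof.* Every gate writes to fresh residual coordinates, and gates at the same depth share $O(1)$ layers.

With $B_t=0$ and $d=\mathbf 1$, a layer computes sums of terms $y\,\sigma(y')$, where $y$ and $y'$ are affine in its input. Since $\sigma(y)-\sigma(-y)=y$, affine maps and products are exact.

For a test, use $2\,\mathrm{ReLU}(y-\tfrac14)-2\,\mathrm{ReLU}(y-\tfrac34)$ and the bound $|\sigma(\lambda y)/\lambda-\mathrm{ReLU}(y)|\le1/\lambda$, as in Lemma 2 of Ren et al. This tolerates input error $1/4$ and has output error at most $4/\lambda$.

For a queue, fix a small $\eta>0$. Put $\rho=\eta^{1/q}/121$ and $\lambda_i=\rho i/(2q)$ for $1\le i\le2q$. Consider the states

$$r_i(t)=\lambda_i^{\omega_t}r_i(t-1)+v_t .$$

Then $r_i=\sum_{s\ge0}\lambda_i^sz_s$, where $z_s$ is slot $s$ of the corresponding infinitely long queue.

Let $c_{ij}$ be the coefficient of $X^j$ in the Lagrange polynomial $\prod_{l\ne i}(X-\lambda_l)/(\lambda_i-\lambda_l)$. Interpolation gives $\sum_ic_{ij}\lambda_i^s=\mathbb 1[s=j]$ for $s<2q$. Substituting $X=\rho Y$ gives

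$$\sum_i|c_{ij}|\le\rho^{-j}\sum_{i=1}^{2q}\frac{(4q)^{2q-1}}{(i-1)!\,(2q-i)!}\le\rho^{-j}(4e)^{2q}\le\rho^{-j}121^q .$$

Hence, for $j<q$,

$$\Big|\sum_ic_{ij}r_i-z_j\Big|\le2\cdot121^q\rho^{2q-j}\max_s|z_s|\le\eta\max_s|z_s| .$$

The coefficients are at most $121^{2q}/\eta$. To read a chosen slot of $G$ queues, select its $2q$ coefficients once and multiply them with the states.

Each $r_i$ uses one SSM channel with $A=-1$ and $B_t=C_t=1$. Let its $\Delta_t$ be the softplus of an affine function of $\omega_t$, equal to a small $\eta'$ at $\omega_t=0$ and to $\ln(1/\lambda_i)$ at $\omega_t=1$. Give it the input

$$u_t=v_t(1-\omega_t)/\eta'+v_t\omega_t/\ln(1/\lambda_i).$$

Its state is then within $\eta'T^{O(1)}$ of $r_i$.

Thus, for any constant $a'$, each gate can be implemented with error $2^{-a'p}$. Its weights, and its Lipschitz constant in the supremum norm over times up to $T$, are $2^{O(p)}$. Between tests there are only $O(1)$ gates. Choose their accuracies from last to first, and finally choose the accuracy of the tests. Every test then receives error at most $1/4$, so errors do not grow with depth. ∎

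### A.2 Proof of Theorem 1

Let $b=\lceil T^{1/K}\rceil$, where we may assume $K\le\log T$. Put $r_K=t$, and for $k=K-1,\dots,0$ define

$$r_k=r_{k+1}-mb^k\sum_{a=1}^{b-1}\mathbb 1[r_{k+1}\ge amb^k].$$

Then $r_k=t\bmod mb^k$. Computing each $r_k$ directly from $t$ and the earlier tests takes depth $O(K)$ and size $O(K^2b)$.

For $0\le a<m$, let register $a$ have $\omega_t=\mathbb 1[r_0=a]$ and $v_t=\omega_tx_t$. Output the register for which $r_0-j_t\in\{a,a-m\}$. This adds constant depth and size $O(m)$. Lemma 1 with $p=\log T$ completes the proof. ∎

### A.3 Proof of Theorem 2

Let $P=C_0Kp$, where $C_0$ is a large absolute integer. The constants in the exponents $O(p)$ below do not depend on $C_0$, so all these bounds $2^{O(p)}$ are at most $2^P$.

**The word.** Put $D=50P$ and $n=D^3$. The $2^n$ subsets of $\{0,\dots,n-1\}$ have at most $(n+1)^{(D+1)^2}<2^n$ different lists of power sums of orders $0,\dots,D$. Subtract the indicators of two subsets with the same list. After a translation and possibly a change of sign, we obtain $\xi_0,\dots,\xi_{n-1}\in\{-1,0,1\}$ with $\xi_0=1$ and

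$$\sum_j\xi_jf(j)=0\quad\text{for every polynomial $f$ of degree at most $D$.}\tag{1}$$

Let $a_j=\mathbb 1[\xi_j=-1]$ and $b_j=\mathbb 1[\xi_j=1]$, so that $b_j-a_j=\xi_j$. Define a substitution $\theta$ and the word $w$ by

$$\theta(0)=a_0\cdots a_{n-1}0^n,\qquad\theta(1)=b_0\cdots b_{n-1}0^n,\qquad w=\theta^{2K}(001).$$

Then $\mu=3(2n)^{2K}\le(CKp)^{6K}$, and $\theta^r(a)$ begins with the letter $a$. We may assume $S,\mu\le T\le2^p$, since otherwise the theorem is trivial.

For $0\le r\le2K$, the periodic sequence splits into *level-$r$ blocks* $\theta^r(0)$ and $\theta^r(1)$, of types 0 and 1. The *level-$r$ class* of a time is the type of its block together with its offset in that block. There are at most $\mu$ classes. Each occurs in every period, and the classes at a higher level refine those at a lower level.

**Regular signals.** A *signal* is a scalar computed by the model, viewed as a function of time. Split each layer into $O(1)$ stages of $O(S)$ signals each. One stage consists of recurrences

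$$h(t)=e^{-\delta(t)}h(t-1)+v(t),\qquad\delta(t)\ge0.\tag{2}$$

The other stages are *pointwise*: they apply affine maps, products of two signals, SiLU or softplus. All signals are bounded by $2^{O(p)}$.

A *disc* is a closed complex disc with real centre whose real diameter lies in $[T/2,3T/4]$. For a disc $\mathcal D$ we use three terms.

- A function is *admissible* if it is holomorphic on $\mathcal D$, real on the diameter, and bounded by $2^P$.
- A real polynomial $f$ of degree at most $2P$ is *flat* if $|f(z)-f(z')|\le|f(z')|/4$ for all $z,z'\in\mathcal D$.
- A signal is *$(r,\varepsilon)$-regular* if, on the times in $\mathcal D$ of each level-$r$ class, it is within $\varepsilon$ of some flat polynomial.

Regularity persists on smaller discs and at higher levels. We always have $2^{-P}\le\varepsilon\le1$. If the radius is at least $\mu$, each class meets the disc, so the flat polynomials of a regular signal are bounded by $2^{O(p)}$ on the whole disc.

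**Lemma 2 (Flattening).** *Given $N$ admissible functions on a disc of radius $R$, there is a subdisc of radius $\Omega(R/(NP^2))$ on which each is within $2^{-P}$ of a flat polynomial.*

*Proof.* By Cauchy's estimate, the Taylor polynomials of degree $2P$ have error at most $2^{-P}$ on the concentric disc of radius $R/2$. The nonzero ones have at most $2NP$ roots in total. Hence some real $c$ within $R/4$ of the centre has distance at least $\rho=R/(4(2NP+1))$ from all these roots.

For $|z-c|\le\rho/(40P)$, factoring any of the nonzero polynomials gives

$$|f(z)/f(c)-1|\le(1+1/(40P))^{2P}-1<1/10 .$$

This implies flatness. The zero polynomial is also flat. ∎

The *antidifference* of a polynomial $g$ is the polynomial $G$ with $G(0)=0$ and $G(\zeta+1)-G(\zeta)=g(\zeta)$.

**Lemma 3 (Summation).** *If $\deg g\le k$ and $|g|\le M$ on $|\zeta|\le R$, then $|G(\zeta)|\le2M|\zeta|$ whenever $|\zeta|+k\le R/4$.*

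*Proof.* Newton's formula gives $G(\zeta)=\sum_{i\le k}g_i\binom{\zeta}{i+1}$, where $g_i$ is the $i$-th forward difference of $g$ at 0. This difference is an average of $g^{(i)}$ over $[0,i]$, so $|g_i|\le i!\,M(2/R)^i$. Also $|\binom{\zeta}{i+1}|\le|\zeta|(R/4)^i/(i+1)!$. The $i$-th term is therefore at most $M|\zeta|2^{-i}$. ∎

**Lemma 4 (Pointwise stages).** *Suppose the inputs of a pointwise stage are $(r,\varepsilon)$-regular on a disc of radius at least $\mu$. Then, on each level-$r$ class, each output is within $2^{O(p)}\varepsilon$ of an admissible function.*

*Proof.* Apply the operation to the flat polynomials. The error bound follows from the Lipschitz constant of the operation on real arguments of magnitude $2^{O(p)}$. Admissibility is clear for affine maps and products.

A flat polynomial takes all its values in one of the two sectors $|\mathrm{Im}\,\zeta|\le|\mathrm{Re}\,\zeta|/3$. In the right sector we have $\mathrm{Re}(1+e^{-\zeta})\ge1/2$, because either $\mathrm{Re}\,\zeta\ge1$ or $|\mathrm{Im}\,\zeta|\le1/3$. Thus

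$$\sigma(\zeta)=\frac{\zeta}{1+e^{-\zeta}}\qquad\text{and}\qquad\mathrm{softplus}(\zeta)=\zeta+\mathrm{Log}(1+e^{-\zeta})$$

are holomorphic and $O(1+|\zeta|)$ there. Both satisfy $f(\zeta)=\zeta+f(-\zeta)$, which handles the left sector. ∎

**Lemma 5 (Recurrences).** *Suppose $\delta$ and $v$ in (2) are $(r,\varepsilon)$-regular on a disc $\mathcal D$ of radius $R\ge\mu^4$, where $r+2\le2K$. On the concentric disc of radius $R/(2\mu^2)$, and on each level-$(r+2)$ class, $h$ is within $2^{O(p)}\varepsilon$ of an admissible function.*

*Proof.* Let $\delta_\kappa$ and $v_\kappa$ be the flat polynomials of class $\kappa$. A flat polynomial has constant sign on the diameter. If $\delta_\kappa$ is negative, replace it by zero; this does not increase the error, since $\delta\ge0$. Flatness now gives $\mathrm{Re}\,\delta_\kappa\ge0$ on $\mathcal D$.

Consider a block of level at least $r$, or a prefix of one, whose successive level-$r$ classes are $\kappa_1,\dots,\kappa_l$. Place it just after time $z$. Its approximate updates compose to $h\mapsto e^{-\gamma(z)}h+\beta(z)$, where

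$$\gamma(z)=\sum_j\delta_{\kappa_j}(z+j),\qquad\beta(z)=\sum_jv_{\kappa_j}(z+j)\exp\Big(-\sum_{i>j}\delta_{\kappa_i}(z+i)\Big).$$

Here $\gamma$ is a polynomial of degree at most $2P$, and $\beta$ is entire. For complex $z$ and real $s$ within $R-\mu$ of the centre,

$$\mathrm{Re}\,\gamma(z)\ge0,\qquad|\gamma(z)-\gamma(s)|\le\gamma(s)/4,\qquad|\beta(z)|\le2^{O(p)}.\tag{3}$$

One approximate update has error $2^{O(p)}\varepsilon$ at the true state, and its multiplier lies in $[0,1]$. So, at any actual occurrence of the block or prefix in $\mathcal D$, the composed map also has error $2^{O(p)}\varepsilon$. Write $\gamma^k_a$ and $\beta^k_a$ for the functions of the level-$k$ block of type $a$.

*Step 1: the two types have the same multiplier at level $r+1$.* With $l=(2n)^r$, equation (1) gives

$$\gamma_1^{r+1}(z)-\gamma_0^{r+1}(z)=\sum_j\xi_j(\gamma_1^r-\gamma_0^r)(z+jl)=0 .$$

Call the common polynomial $\gamma^{r+1}$. The two types at level $r+2$ then also share a polynomial $\gamma^{r+2}$.

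*Step 2: they have almost the same additive term at level $r+2$.* Let $l=(2n)^{r+1}$, and fix a real $s$ within $R/2$ of the centre. Put

$$g(\zeta)=\gamma^{r+1}(s+\zeta l),\qquad b(\zeta)=(\beta_1^{r+1}-\beta_0^{r+1})(s+\zeta l).$$

The bounds (3) apply for $|\zeta|\le20n$. By Step 1,

$$\beta_1^{r+2}(s)-\beta_0^{r+2}(s)=\sum_{j<n}\xi_jF(j),\qquad F(j)=b(j)\exp\Big(-\sum_{i=j+1}^{2n-1}g(i)\Big).\tag{4}$$

If $g(0)\ge4P/n$, the sum in the exponent has at least $n$ terms, each at least $3P/n$. Then (4) has absolute value at most $n2^Pe^{-3P}\le\varepsilon$.

Otherwise $|g|\le5P/n$ on $|\zeta|\le20n$. Let $G$ be the antidifference of $g$. Then $F$ extends to the entire function

$$F(\zeta)=b(\zeta)e^{G(\zeta+1)-G(2n)} .$$

We have $G(2n)\ge0$, and Lemma 3 gives $|G(\zeta+1)|\le30P$ for $|\zeta|\le2n$. Hence $|F|\le2^{45P}$ there. The Taylor polynomial of $F$ of degree $D=50P$ has error at most $2^{-5P}$ on $|\zeta|\le n$. By (1), expression (4) has absolute value at most $n2^{-5P}\le\varepsilon$.

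*Step 3: the state at block boundaries.* Now let $l=(2n)^{r+2}$, and let $s_0$ be the end of a level-$(r+2)$ block within $\mu$ of the centre. Put

$$h_i=h(s_0+il),\quad g(\zeta)=\gamma^{r+2}(s_0+\zeta l),\quad b(\zeta)=\beta_0^{r+2}(s_0+\zeta l),\quad\rho=\frac R{4\mu}.$$

By Steps 1 and 2, regardless of the types of the blocks,

$$\big|h_{i+1}-e^{-g(i)}h_i-b(i)\big|\le2^{O(p)}\varepsilon\qquad(|i|\le\rho).\tag{5}$$

Let $\rho_1=\rho/(80P)$. Since $R\ge\mu^4$, we have $\rho_1\ge32P$. We construct an entire function $\Phi$, real on the real line, such that

$$|\Phi(\zeta)|\le2^{O(p)},\qquad|h_i-\Phi(i)|\le2^{O(p)}\varepsilon\qquad(|\zeta|,|i|\le\rho_1/16).\tag{6}$$

If $g(0)\ge16P/\rho$, take

$$\Phi(\zeta)=\sum_{j=1}^{\lfloor\rho/2\rfloor}b(\zeta-j)\exp\Big(-\sum_{k=1}^{j-1}g(\zeta-k)\Big).$$

It is bounded as required, by (3). Unroll (5) for $\lfloor\rho/2\rfloor$ steps. The errors sum to $2^{O(p)}\varepsilon$, and the initial state is multiplied by at most $e^{-3P}$. This proves (6).

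Otherwise $|g|\le20P/\rho$ on $|\zeta|\le\rho$. By Lemma 3, its antidifference satisfies $|G|\le1$ on $|\zeta|\le2\rho_1$. So $E(\zeta)=b(\zeta)e^{G(\zeta+1)}$ is bounded by $2^{O(p)}$ on $|\zeta|\le\rho_1$. The Taylor polynomial of $E$ of degree $2P$ has error at most $2^{-P}$ on $|\zeta|\le\rho_1/2$. Let $\Psi$ be the antidifference of this polynomial. Lemma 3 bounds $\Psi$ by $2^{O(p)}$ on $|\zeta|\le\rho_1/16$. In that range, (5) gives

$$\big|e^{G(i+1)}h_{i+1}-e^{G(i)}h_i-E(i)\big|\le2^{O(p)}\varepsilon .$$

Summing from 0 in either direction proves (6) with $\Phi=e^{-G}(h_0+\Psi)$.

*Step 4: the state inside a block.* Consider the level-$(r+2)$ class with type $a$ and offset $j\in\{1,\dots,l\}$. Let $\gamma$ and $\beta$ belong to the prefix of length $j$ of that block. The function

$$z\longmapsto e^{-\gamma(z-j)}\,\Phi\big((z-j-s_0)/l\big)+\beta(z-j)$$

approximates $h$ on this class within $2^{O(p)}\varepsilon$. It is admissible on the stated disc by (3) and (6), because $l\rho_1/16\ge R/\mu^2\ge R/(2\mu^2)+2\mu$. ∎

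**Completing the proof.** Suppose that $T>(S\mu)^{CK}$. Start with the disc whose diameter is $[T/2,3T/4]$. On each level-0 class, every input coordinate is an admissible affine function of $t$. By Lemma 2, the inputs are $(0,2^{-P})$-regular on a subdisc.

At each stage, apply Lemma 4 or Lemma 5. Then apply Lemma 2 to the $O(S\mu)$ resulting functions. The radius decreases by a factor $(S\mu)^{O(1)}$, and the error grows by a factor $2^{O(p)}$. The level rises by two per layer.

There are $O(K)$ stages. For large $C$, the radius stays above $\mu^4$. For large $C_0$, the error stays below $2^{O(Kp)-P}\le1/20$. Thus the output is $(2K,1/20)$-regular on a disc that contains a whole copy of

$$w=\theta^{2K}(0)\,\theta^{2K}(0)\,\theta^{2K}(1).$$

The ends $t'$ and $t$ of its first two blocks lie in the same class. The next bits are 0 and 1, respectively. So the flat polynomial $f$ of this class satisfies $|f(t')|\le\frac13+\frac1{20}$ and $f(t)\ge\frac23-\frac1{20}$. This contradicts $|f(t)|\le\frac54|f(t')|$. ∎

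### A.4 Proof of Theorem 3

We describe a program and apply Lemma 1. A single queue handles bounded $m$, so let $m$ be large. For a small absolute constant $c>0$, put

$$Q=\max\{2,\lfloor\min(p,m)^c\rfloor\},\qquad J=4Q,\qquad\ell_k=Q^k .$$

Let $k^*$ be the largest $k$ with $Q^{k+3}\le m$. Then $k^*=O(1+\log m/\log p)$.

**Levels.** Each level $k\le k^*$ marks certain times as *ticks*, always including time 1. A time $t$ is *idle* if $(t-\ell_k,t]$ contains no tick. A tick $t$ is a *wake-up* if $t=1$ or $t-1$ is idle. We maintain two properties:

- **(P1)** Any $\ell_k$ consecutive times contain at most four ticks.
- **(P2)** Distinct wake-ups are more than $m$ apart.

At level 0, every time is a tick.

Each level has a *bank* of queues that shift at its ticks. One queue receives $t$ at each tick, and so stores the tick times. For each $0\le o<\ell_k$ and $b\in\{0,1\}$, another queue receives 1 when $x_t=b$ and the latest tick is $t-o$.

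A slot of the bank therefore encodes the *segment* that starts at one tick and stops before the next, truncated to $\ell_k$ symbols. The encoding includes its length. Slot 0 holds the segment in progress. The queues have length $6J+1$ for $k<k^*$, and length $4\lceil m/\ell_{k^*}\rceil+1=O(Q^4)$ at the top level. These lengths are $O(p)$.

We now construct level $k+1$ from level $k$. Write $\ell=\ell_k$ and $\ell'=Q\ell$. Let $\tau_1<\tau_2<\cdots$ be the ticks of level $k$. Let $y_i$ encode the segment starting at $\tau_{i-1}$, with $y_i=0$ for $i\le1$. It is available from time $\tau_i$. Put

$$Y_i=(y_{i-2J+1},\dots,y_i).$$

Call $i$ *fresh* if $Y_i\ne Y_{i-j}$ for all $1\le j\le J$.

**Colours.** For fresh $i$ and each $j\le J$, record the first coordinate at which $Y_i$ and $Y_{i-j}$ differ, together with the bit of $Y_i$ there. Regard this list as an integer $\psi(i)$ with $O(J\log m)$ bits.

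If $i<i'\le i+J$ are both fresh, then $\psi(i)\ne\psi(i')$. Otherwise, the entries for $j=i'-i$ would say that $Y_i$ and $Y_{i'}$ agree at a coordinate where they differ.

Let $\nu(i)\ge2$ be the least modulus that separates $\psi(i)$ from $\psi(i')$ for all fresh $i'\in[i-J,i)$. The product of these differences has $O(J^2\log m)$ prime factors, so $\nu(i)\le(Q\log m)^{O(1)}$. The *colour* of $i$ is the pair $(\nu(i),\psi(i)\bmod\nu(i))$, and colours are ordered lexicographically. There are $H=(Q\log m)^{O(1)}$ possible colours. Fresh indices at distance at most $J$ have different colours.

**The new ticks.** Call $\tau_i$ an *anchor* if one of the following holds:

- (a) $\tau_i$ is a wake-up;
- (b) $i$ is fresh, and no index in $[i-J,i)$ is fresh;
- (c) $i-J$ is fresh, and its colour is smaller than that of every other fresh index in $[i-2J,i]$.

These conditions can be decided from the bank at time $\tau_i$. Let $a(t)$ be the time elapsed since the latest anchor at or before $t$. Let $M$ be the least multiple of $\ell'$ above $m+(2H+2)J\ell$. Declare $t$ a tick of level $k+1$ when

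$$a(t)<M\qquad\text{and}\qquad\ell'\mid a(t).$$

Then level $k+1$ is idle exactly when $a(t)\ge M$.

Two anchors of kind (b), or two of kind (c), have indices more than $J=4Q$ apart. By (P1) and (P2) at level $k$, any $\ell'$ consecutive times therefore contain at most one anchor of each kind. A new tick that is not an anchor has no new tick among its $\ell'-1$ predecessors. This proves (P1) at level $k+1$.

Every new wake-up is an anchor. Except at time 1, it follows at least $M>m$ times without an anchor. This proves (P2).

**Lemma 6 (Idle times are periodic).** *Suppose level $k+1$ is idle at time $t$ and level $k$ is not. Let $\tau_{i_0}$ be the latest level-$k$ tick at or before $t$. Then level $k$ has no idle time in $[t-m,t]$, and $Y_{i_0}=Y_{i_0-j^*}$ for some $1\le j^*\le J$. For any such $j^*$, the tokens on $[t-m,\tau_{i_0})$ have period $\pi=\tau_{i_0}-\tau_{i_0-j^*}$.*

*Proof.* There is no anchor in $(t-M,t]$, and hence no level-$k$ wake-up there. So level $k$ has no idle time in $[t-M,t]$. Each of its ticks in $(t-M,t]$ is at most $\ell$ after the preceding tick, and the corresponding segments are not truncated.

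Suppose some $i$ with $\tau_i\in[t-m,t]$ is fresh. By the choice of $M$, all ticks with indices in $[i-(2H+2)J,i]$ lie in $(t-M,t]$, so none is an anchor. Since (b) fails, every fresh index in this range has a fresh predecessor within distance $J$. Hence there is a fresh index in $(i-(H+2)J,\ i-(H+1)J]$.

From that index, move repeatedly to a fresh index of smaller colour within distance $J$. After at most $H-1$ moves, we reach an index $i'$ from which no move is possible. Then $\tau_{i'+J}$ satisfies (c), and $i-2HJ<i'+J\le i-J$. This is a contradiction.

Thus no $i$ with $\tau_i\in[t-m,t]$ is fresh. For each such $i$, the word $Z_i=(y_{i-2J},\dots,y_i)$ has a period at most $J$, and $Z_{i_0}$ has period $j^*$. Suppose $Z_i$ has period $j^*$ and $Z_{i-1}$ has period $j\le J$. With $e=i-1-2J$,

$$y_e=y_{e+j}=y_{e+j+j^*}=y_{e+j^*},$$

so $Z_{i-1}$ also has period $j^*$. By downward induction, the segments covering $[t-m,\tau_{i_0})$ repeat with period $j^*$. Their concatenation has period $\pi$. ∎

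In the situation of Lemma 6, the level-$k$ bank determines $x_s$ for every $s\in[t-m,t]$. If $s\ge\tau_{i_0}$, this token is in slot 0. Otherwise it equals $x_{s'}$, where $s'\equiv s\pmod\pi$ and $s'\in[\tau_{i_0}-\pi,\tau_{i_0})$. This last interval lies inside $[t-m,t]$, since $(J+1)\ell\le m$, and it is stored in slots $1,\dots,j^*$.

**Answering a query.** Whenever the top level is idle, overwrite a set of registers with the current time, all lower banks, their idle flags, and their least values of $j^*$ where these exist. At time $t$, the registers hold a snapshot from the latest time $r\le t$ at which the top level was idle. Put $r=0$ if there is no such time. Let $s=t-j_t$.

If $s>r$, the top level was not idle at time $s$. So $x_s$ was recorded in the segment that starts at the latest top-level tick at or before $s$. By (P1), at most $4\lceil m/\ell_{k^*}\rceil$ ticks have occurred since, and this segment is still in the bank. Find its slot from the tick times, and read $x_s$.

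If $s\le r$, then $s\in[r-m,r]$. Let $k$ be the highest level that was not idle at time $r$. It exists because level 0 is never idle, and $k<k^*$. Recover $x_s$ from the snapshot using Lemma 6. The program performs this lookup for all $k$ in parallel and selects the right one.

**Depth and size.** We use three constant-depth constructions.

First, the first difference of two $N$-bit vectors can be found with $O(N)$ wires. Split the coordinates into about $\sqrt N$ groups, find the first group that contains a difference, select it, and find the first difference within it.

Second, an integer in $[0,m^{O(1)}]$ can be converted to binary with $O(\sqrt m\log m)$ wires. Extract $O(1)$ digits as in Appendix A.2, using a power of two near $\sqrt m$ as the base. We cap $a(t)$ at $M$ before converting it.

Third, comparison, addition and division with remainder of binary integers have constant-depth majority circuits of size polynomial in their bit length (Hesse et al., 2002). Trying all candidate moduli in parallel, we compute the colours, anchors and residues with $(Q\log m)^{O(1)}$ wires per level.

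At a level $k<k^*$, we compare $O(J^2)$ pairs of vectors of length $O(J\ell_k)$. This costs $O(Q^3\ell_k)$, which also covers the bank and its snapshot. At the top level we read all tick times but only one segment. This costs $O(\ell_{k^*}q+q^2)=O(m+Q^8)$, where $q$ is the queue length. For small $c$, the total size is

$$O(m+Q^8)+\sum_{k<k^*}O(Q^3\ell_k)+(k^*+1)\Big(O(\sqrt m\log m)+(Q\log m)^{O(1)}\Big)=O(m).$$

Each level adds constant depth, and so do the snapshot and the lookup. The ticks are outputs of tests, so the condition on paths in Appendix A.1 holds. Lemma 1 gives a Mamba with $O(1+k^*)$ layers. ∎

### A.5 Proofs of Theorems 4 and 5

**Upper bounds.** A constant number of registers store the separator positions, which give the problem size. The first MLP of Assumption 1 computes the operand positions, and $O(m)$ tests round the resulting offsets. We fetch the operands with $O(1)$ parallel local COPY modules, and then apply the second MLP.

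Mamba layers implement both MLPs exactly. The MLPs have polynomial Lipschitz constants, so Lemma 1 supplies their inputs accurately enough. This adds $O(1)$ layers and size $O(m)$ to the COPY modules.

Theorem 1 now gives the upper bound in Theorem 5. For Theorem 4, suppose first that $\log T/\log m\le\log m/\log\log T$. Use Theorem 1 with $K=\lceil2\log T/\log m\rceil=O(\log m)$. The size is $O(m+\sqrt m\log^2m)=O(m)$. Otherwise, encode each symbol by $O(1)$ bits and use Theorem 3 with $p=\log T$. In both cases the depth is $O(\Lambda)$.

**Lower bounds.** Consider a $p$-bounded model of depth $K$ and size $S$ that solves REPEAT at $(m,T)$, where $p$ is an integer with $\log T\le p=O(\log T)$. Let $w$ be the word of Theorem 2. We claim that, for large $T$,

$$\mu<m\quad\Longrightarrow\quad S\ge T^{1/(CK)}/\mu.\tag{7}$$

This is trivial if $\mu>T/10$. Otherwise, the instance $(0^{\lfloor T/5\rfloor},w)$ is $m$-local and has total length at most $T$. Its DP tokens cover the times in $[T/2,3T/4+1]$. There the state index is $t$ minus a constant, so the embedding is affine in the current bit and $t$. Theorem 2 gives (7).

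For Theorem 4, let $S\le m^{O(1)}$. If $\mu<m$, then (7) gives $K=\Omega(\log T/\log m)$. If $\mu\ge m$, then $6K\log(CKp)\ge\log m$. In this case, either $K\ge p\ge\log m$, or $K<p$ and $K=\Omega(\log m/\log\log T)$. Since also $K\ge1$, we obtain $K=\Omega(\Lambda)$.

For Theorem 5, $K$ is fixed, so $\mu=O((\log T)^{6K})<m$ for large $T$. Then (7) gives $S\ge T^{1/(2CK)}$. ∎
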